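# Blind spots of repulsive resampling in interactive model-based search

Claude

*Autonomous unpublished manuscript*

**Abstract** In the implementation of interactive model-based search by Sun and Garcia (J Glob Optim 67:135–149, 2017), a rejected thread draws $k$ trial points and keeps the one with the largest total distance to an archive of failed starts and known local minima. We ask where this rule sends the threads when the trial points are uniform. We first take a single thread that starts at the selected points and archives all of them, on a convex body in dimension $d\ge2$. For every Riesz repulsion with exponent $-2<s<d$ (total distance is $s=-1$), the empirical distribution of the starts has a deterministic limit. If $s\le d-2$, then for each $p\in(0,1)$ a fixed set of relative volume $p$ receives only the fraction $p^k$ of the starts, the least that any selection rule permits. If $s>d-2$, the limiting density has a positive lower bound independent of $k$. We then take $M$ permanently rejected threads that use total distance on a cube, with $k\ge3$ and a symmetric set of failing starts of positive volume. As $p\to0$ with $Mp\to0$, the time to hit a central ball of relative volume $p$ is asymptotically exponential with mean $1/(Mp^k)$, against $1/(Mp)$ for uniform sampling. This holds for every partition of the threads into groups with pooled archives. We also obtain the limit law under Gaussian perturbations of vanishing variance.

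**Keywords** Model-based search · Parallel algorithms · Multi-start · Riesz energy · Hitting times

## 1 Introduction and literature review

We consider the diversification step of the parallel multi-start scheme of Sun and Garcia [1], which builds on Wang and Garcia [2]. In that scheme a thread's model is rejected when it is too close to the model of a higher-indexed thread. For normal models with fixed covariance on a bounded region, the number of threads that can pass this test is bounded independently of the number of threads. The treatment of rejected threads therefore matters most when there are many threads.

The analysis in [1] redirects a rejected thread by a Kullback–Leibler projection that involves the unknown basins of attraction. The implementation [1, Sect. 4] uses a computable substitute. It draws $k=20$ trial points and keeps the one with the largest total distance to the detected local minima and the starting points of incomplete searches. We ask whether this rule spreads the search over the feasible region. At each iteration it must disfavor some area, but one would expect a neglected area to become attractive later. We show that this can fail as badly as possible, and we determine which Riesz repulsions with $-2<s<d$ avoid the failure.

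Selection among random candidates also underlies Mitchell's sampling algorithm [3] and adaptive random testing [4], usually with the nearest-neighbor distance. A preference for the boundary is well documented in the testing literature (see the survey [5]). Limit theorems with finitely many candidates are available for interval splitting [6,7]. When the score is optimized over the whole region one obtains greedy energy sequences. For integrable Riesz kernels these follow the equilibrium measure [8], and [9] gives recent second-order estimates on spheres. We know of no earlier limit law or hitting-time law for total-distance or Riesz selection with a fixed number of candidates.

Several of our tools have precedents. The laws attainable by selecting one of $k$ independent samples are described by Border's inequalities [10]. That greedy selection optimizes a convex criterion over the attainable averages is familiar from gradient scheduling [11], and our Lyapunov function is a modulated energy as in [12]. The limiting problem is one of optimal rearrangement [13]. For densities between 0 and 1 and a Dirichlet energy, Fernández Bonder, Cheng and Mikayelyan [14] showed that the minimizer is positive for the fractional Laplacian, although it is an indicator function for the Laplacian. Coroian, Dragnev, Legg and Orive [15, Theorem 2.1] compared a Riesz minimizer under a pointwise upper constraint with the equilibrium measure. We adapt their comparison to Border's constraints, which are not pointwise.

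The paper is organized as follows. In Sect. 2 we treat a single thread that archives every start, on any convex body of dimension $d\ge2$. We identify the limiting distribution for $-2<s<d$ and show that its density is bounded away from zero exactly when $s>d-2$. In Sect. 3 we treat permanently rejected threads that use total distance with $k\ge3$, archive only failed starts and boundedly many other points, and may perturb their starts. We assume that the region is a cube and that the failing set is symmetric and of positive volume. A comparison of the archive with its own mirror images then gives the limit law of the time to reach a small central target, for vanishing perturbations and $Mp\to0$. In Sect. 4 we evaluate the bounds on the test domains of [1].

## 2 Single thread repulsive search

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Let $m$ be the uniform probability measure on $\Omega$, and fix an integer $k\ge2$. For $-2<s<d$ define
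$$g(x)=|x|^{-s}/s\quad(s\ne0),\qquad g(x)=-\log|x|\quad(s=0),$$
and write $I(\lambda)=\iint g(x-y)\,d\lambda(x)\,d\lambda(y)$. In this section, positive constants $c,C$ may depend on $\Omega,k,s$.

### 2.1 Basic single-thread computation

Let $\nu_n$ be the counting measure of the archive and $\mathcal F_n$ the history after $n$ iterations. The next iteration is as follows:

1. Draw $k$ independent trial points from $m$.
2. Let $X_{n+1}$ be the trial point with the least score $V_n=g*\nu_n$, with ties broken by order of drawing.
3. Launch a local search from $X_{n+1}$ and update the archive.

For $s=-1$, step 2 maximizes total distance. Let $\beta_n$ be the law of $X_{n+1}$ given $\mathcal F_n$. The following assumption describes the regime in which every search is incomplete.

**Assumption 1** The archive is initially empty and $\nu_n=\sum_{i\le n}\delta_{X_i}$.

If all trial points fall in a set, so does the selected point. Hence every selection rule produces a law in
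$$\mathcal P_k=\{\beta\text{ a probability measure on }\Omega:\ \beta(A)\ge m(A)^k\text{ for all Borel }A\}.$$
Taking complements shows that $\beta\le km$ for $\beta\in\mathcal P_k$. The next lemma is standard (cf. [10]).

**Lemma 1** *Let $V\in L^1(m)$, and let $\beta$ be the law of the trial point with the least value of $V$. Then $\int V\,d\beta\le\int V\,d\beta'$ for all $\beta'\in\mathcal P_k$. Equality holds if and only if $\beta'(V>t)=m(V>t)^k$ for all $t$.*

*Proof* We have $\beta(V>t)=m(V>t)^k$, so
$$\int V\,d(\beta'-\beta)=\int_{\mathbb R}\big[\beta'(V>t)-m(V>t)^k\big]\,dt.$$
The integrand is nonnegative and right-continuous. □

### 2.2 The limiting distribution

Put $\gamma_t(x)=e^{-t|x|^2}$ and $c_s=1/(2\Gamma(1+s/2))$. For a unit vector $e$, the Gamma integral (Frullani's integral if $s=0$) gives
$$g(x)=g(e)+c_s\int_0^\infty(\gamma_t(x)-e^{-t})\,t^{s/2-1}dt.\tag{1}$$
For $\Lambda\ge1$ write $g=g_\Lambda+u_\Lambda$, where $u_\Lambda=c_s\int_\Lambda^\infty\gamma_t\,t^{s/2-1}dt\ge0$. Then $g_\Lambda$ is continuous, and
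$$g_\Lambda(0)\le C+C\int_1^\Lambda t^{s/2-1}dt,\qquad\int_{\mathbb R^d} u_\Lambda\,dx=C\Lambda^{(s-d)/2}.\tag{2}$$
For a finite signed measure $\lambda$ on $\Omega$, let $\|\lambda\|_t^2=\iint\gamma_t(x-y)\,d\lambda\,d\lambda$. This is positive unless $\lambda=0$, because $\gamma_t$ has a positive Fourier transform. If $\lambda$ has total mass zero, set
$$Q_\Lambda(\lambda)=\iint g_\Lambda(x-y)\,d\lambda\,d\lambda=c_s\int_0^\Lambda\|\lambda\|_t^2\,t^{s/2-1}dt.$$
Finally, let $a_n$ equal $n$, $n\log(n+1)$ or $n^{1+s/d}$ according as $s<0$, $s=0$ or $s>0$.

**Theorem 1** *Let $-2<s<d$. The energy $I$ has a unique minimizer $\mu$ in $\mathcal P_k$. Its potential $U=g*\mu$ is continuous and satisfies*
$$\mu(U>t)=m(U>t)^k\quad\text{for all }t.\tag{3}$$
*Under Assumption 1,*
$$\mathbb E\,Q_{n^{2/d}}(\nu_n-n\mu)\le Ca_n,\tag{4}$$
*and $\nu_n/n\to\mu$ weakly with probability one. For each Borel set $A$, also $\nu_n(A)/n\to\mu(A)$ with probability one.*

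*Proof* The densities of the members of $\mathcal P_k$ form a convex, weakly compact subset of $L^2(m)$. Since $g$ is locally integrable, convolution with $g$ is compact on $L^2(m)$. Thus $I$ attains its minimum. If $\lambda\neq0$ is a difference of two members of $\mathcal P_k$, then (2) gives $I(\lambda)=\lim_{\Lambda\to\infty} Q_\Lambda(\lambda)>0$. So $I$ is strictly convex and the minimizer is unique. Its density is bounded, so $U$ is continuous. The first-order condition is
$$\int U\,d(\beta-\mu)\ge0\quad\text{for all }\beta\in\mathcal P_k,\tag{5}$$
and Lemma 1 yields (3).

Define
$$\mathcal E_n=\sum_{i\ne j\le n}g(X_i-X_j)-2n\sum_{i\le n}U(X_i)+n^2I(\mu).$$
This is integrable because $\beta_j\le km$ for all $j$. Since $\sum_{i\le n}U(X_i)=\int V_n\,d\mu$,
$$\mathbb E[\mathcal E_{n+1}-\mathcal E_n\mid\mathcal F_n]=2\int V_n\,d(\beta_n-\mu)-2(n+1)\int U\,d(\beta_n-\mu)-I(\mu).$$
The first integral is nonpositive by Lemma 1, and the second is nonnegative by (5). Hence $\mathbb E\,\mathcal E_n\le Cn$.

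With $\mu$ held fixed, $\mathcal E_n$ is linear in the kernel. The part due to $g_\Lambda$ equals $Q_\Lambda(\nu_n-n\mu)-ng_\Lambda(0)$. The part due to $u_\Lambda$ is at least $-2n^2\sup(u_\Lambda*\mu)\ge-Cn^2\Lambda^{(s-d)/2}$. Taking $\Lambda=n^{2/d}$ and using (2) proves (4).

In particular, $\mathbb E\,Q_1(\nu_n/n-\mu)$ decays like a negative power of $n$. For a large integer $L$ it follows that $Q_1(\nu_n/n-\mu)\to0$ almost surely along $n=j^L$. As $g_1$ is continuous, every weak limit point along this subsequence is $\mu$. Since $(j+1)^L/j^L\to1$, the whole sequence converges.

For a Borel set $A$, choose a continuous $\varphi$ with $\int|\varphi-\mathbf 1_A|\,dm\le\delta$. The strong law for bounded martingale differences gives $\limsup_n n^{-1}\int|\varphi-\mathbf 1_A|\,d\nu_n\le k\delta$ almost surely. Also $\int|\varphi-\mathbf 1_A|\,d\mu\le k\delta$. Let $\delta\to0$. □

### 2.3 Blind spots

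Let $\rho=d\mu/dm$. We say that the rule has a *blind spot* if $\operatorname{ess\,inf}\rho=0$.

We use two classical facts of M. Riesz [17, Chaps. I–II]. They hold for $d-2<s<d$, and we write $\alpha=(d-s)/2\in(0,1)$.

(R1) Let $\omega$ be the probability measure on a closed ball $B=B(z,R)$ with density proportional to $(R^2-|x-z|^2)^{-\alpha}$. Then $g*\omega$ is continuous on $\mathbb R^d$ and equals a constant $w>0$ on $B$.

(R2) Let $\varepsilon_r$ be the probability density proportional to $(|y|^2-r^2)^{-\alpha}|y|^{-d}$ on $\{|y|>r\}$. Then $h_r=g-g*\varepsilon_r$ is nonnegative and vanishes outside $B(0,r)$.

Note that $h_r$ is integrable, is positive near $0$, and satisfies $h_r(x)=r^{-s}h_1(x/r)$.

**Theorem 2** *For $-2<s<d$, the rule has a blind spot if and only if $s\le d-2$. More precisely:*

*(i) If $s\le d-2$, there are nested, nonrandom, relatively open sets $A_p\subset\Omega$, $0<p<1$, with*
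$$m(A_p)=p,\qquad\mu(A_p)=p^k.$$
*They are convex if $s\le-1$.*

*(ii) If $s>d-2$ and $B$ is a ball containing $\Omega$, then almost everywhere*
$$\rho\ge c_*:=\frac{|\Omega|}{|B|}\,\frac{\Gamma(1+s/2)}{\Gamma(1+d/2)\,\Gamma(1-\alpha)}.$$
*When $\Omega=B$, no larger constant works for all $k$.*

*Proof* Write $H(t)=m(U>t)$.

(i) If $s<d-2$, the second derivatives of $g$ are locally integrable. Then $U\in C^2$ and
$$-\Delta U(x)=(d-2-s)\int|x-y|^{-s-2}\,d\mu(y)>0.$$
If $s=d-2$, then $U\in W^{2,2}_{\rm loc}$ and $-\Delta U=c\rho$ almost everywhere in $\Omega$ [16, Theorem 9.9].

The gradient of a Sobolev function vanishes almost everywhere on each of its level sets [16, Lemma 7.7]. Applying this twice gives $\Delta U=0$ almost everywhere on $E=\Omega\cap\{U=t\}$. For $s<d-2$ this forces $m(E)=0$. For $s=d-2$ it gives $0=\mu(E)\ge m(E)^k$. So $H$ is continuous in both cases. Choose $t_p$ with $H(t_p)=p$, put $A_p=\Omega\cap\{U>t_p\}$, and apply (3). If $s\le-1$, then $U$ is concave and $A_p$ is convex.

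(ii) We first claim that, for every $t$,
$$\rho\ge kH(t)^{k-1}\text{ a.e. on }\{U\le t\},\qquad\rho\le kH(t)^{k-1}\text{ a.e. on }\{U>t\}.\tag{6}$$
For $A\subset\{U\le t\}$, apply the defining inequality of $\mathcal P_k$ to $A\cup\{U>t\}$. With (3) this gives
$$\mu(A)\ge(H(t)+m(A))^k-H(t)^k\ge kH(t)^{k-1}m(A).$$
For $A\subset\{U>t\}$, the same argument with $\{U>t\}\setminus A$ gives $\mu(A)\le H(t)^k-(H(t)-m(A))^k\le kH(t)^{k-1}m(A)$. This proves (6).

Take $\omega$ from (R1). Its density is least at the center of $B$, and normalizing it gives $\omega\ge c_*m$. Let $u=\max_\Omega U$. Projection onto $\Omega$ does not increase distances to points of $\Omega$, so $U\le u$ on $\mathbb R^d$. Thus
$$u\ge\int U\,d\omega=\int g*\omega\,d\mu=w.$$
The function $\psi=(u/w)\,g*\omega-U$ is continuous, vanishes at infinity and is nonnegative on $\Omega$. It satisfies
$$\psi-\varepsilon_r*\psi=(u/w)\,h_r*\omega-h_r*\mu.\tag{7}$$
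Suppose that $\psi$ has a negative minimum, necessarily at some $x\notin\Omega$. The left side of (7) is negative at $x$, while the right side is nonnegative for $r<\operatorname{dist}(x,\Omega)$. Hence $\psi\ge0$ everywhere.

On $P=\Omega\cap\{U=u\}$ we have $\psi=0$, so (7) gives
$$h_r*\mu(x)\ge c_*\,h_r*m(x)>0\qquad(x\in P,\ r>0).\tag{8}$$
Letting $r\to0$ at Lebesgue points of the bounded function $\rho$ shows that $\rho\ge c_*$ almost everywhere on $P$.

Now fix $x\in P$ and $t<u$, and take $r$ so small that $U>t$ on $B(x,r)$. By (8) and the second part of (6), $kH(t)^{k-1}\ge c_*$. By the first part of (6), $\rho\ge c_*$ almost everywhere on $\{U\le t\}$. Letting $t\uparrow u$ proves the bound.

For sharpness, let $\Omega=B$ and write $\mu_k$ for $\mu$. Let $\omega_L$ be the probability measure with density proportional to $\min(d\omega/dm,L)$. This density lies between constants $0<b<1<b'$ independent of $k$. If $m(A)=y$, then
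$$\omega_L(A)\ge\max\{by,\ 1-b'(1-y)\}.$$
Put $y_0=1-1/(2b')$. For large $k$ we have $by\ge y^k$ on $[0,y_0]$. We also have $1-b'(1-y)\ge y^k$ at the endpoints of $[y_0,1]$, and hence on that interval by convexity. So $\omega_L\in\mathcal P_k$ for large $k$, and $\limsup_kI(\mu_k)\le I(\omega_L)$. By monotone convergence, $I(\omega_L)\to I(\omega)=w$. Therefore, by (1),
$$Q_1(\mu_k-\omega)\le I(\mu_k-\omega)=I(\mu_k)-w\to0,$$
and $\mu_k\to\omega$ weakly. If $\mu_k\ge c'm$ for all $k$, then $\omega\ge c'm$, that is, $c'\le c_*$. □

In the absence of a blind spot, (4) also bounds hitting times, with an exponent independent of $k$.

**Corollary 1** *Let $d-2<s<d$ and $\delta>0$, and let Assumption 1 hold. There is $C_\delta=C(\Omega,k,s,\delta)$ such that any given ball in $\Omega$ of relative volume $p$ is hit within $C_\delta\,p^{-(2d-s)/(d-s)}$ iterations with probability at least $1-\delta$.*

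*Proof* Let the ball be $B(x,r)$ and put $\Lambda=L/r^2$, with $L\ge1$ large. By Theorem 2(ii), $\int\gamma_t(y-x)\,d\mu(y)\ge2c_1\Lambda^{-d/2}$ for $t\in[\Lambda,2\Lambda]$, where $c_1>0$ does not depend on $L$. The variable $\Sigma=\int_{|y-x|>r}\gamma_\Lambda(y-x)\,d\nu_n(y)$ has mean at most $Cn\Lambda^{-d/2}\int_{|z|^2>L}e^{-|z|^2}dz$. Fix $L$ so that $\Sigma\le c_1n\Lambda^{-d/2}$ with probability at least $1-\delta/2$.

If this inequality holds and the ball has not been hit, Cauchy–Schwarz gives
$$\|\nu_n-n\mu\|_t\ge\Big|\int\gamma_t(y-x)\,d(\nu_n-n\mu)(y)\Big|\ge c_1n\Lambda^{-d/2}\qquad(\Lambda\le t\le2\Lambda).$$
Hence $Q_{2\Lambda}(\nu_n-n\mu)\ge cn^2\Lambda^{s/2-d}$. When $n^{2/d}\ge2\Lambda$, (4) bounds the probability of this event by $Cn^{s/d-1}\Lambda^{d-s/2}$. This is at most $\delta/2$ for $n$ of the stated size. □

## 3 Interactive repulsive search

We return to total distance and to the archive of [1]. From now on $k\ge3$, $\Omega$ is an axis-parallel cube centered at the origin, and $G$ is the group of signed permutations of the coordinates. Let $T(y)$ be the duration of a local search from $y$, and let $T_0$ be the time allowed. The failing set is
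$$S=\{y\in\Omega:T(y)>T_0\}.$$

### 3.1 Reactive resampling with pooled archives

We follow $M$ threads that are rejected and restarted at every iteration. They are partitioned into fixed groups, and each group shares one archive. Private archives, as in [1], and a single common archive are the extreme cases. With $\sigma\ge0$ and independent draws, each thread performs the following iteration:

1. Draw $k$ trial points from $m$. Let $X$ be the one with the largest total Euclidean distance to the group's archive at the end of the previous iteration.
2. Launch a local search from $Y=X+\sigma\xi$, where $\xi$ is standard normal. A start outside $\Omega$ is discarded.
3. If $Y\in S$, add $Y$ to the archive.

An archive may also contain *additional points*, such as initial points and detected local minima.

**Assumption 2** The set $S$ is Borel and $G$-invariant, and $m(S)\ge a>0$. Each archive is nonempty at time $0$. Its additional points lie in $\Omega$, are chosen without knowledge of future draws, and number at most $N$ per thread over the whole run.

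The invariance holds when the objective is $G$-invariant and the local solver, including its running time, respects $G$. The additional points need not be symmetric.

The target is a Borel set $A\subset B(0,r)\subset\Omega$ with $p=m(A)\ge ar^d$, for example a small basin of attraction. Let $\tau$ be the first iteration at which some thread starts in $A$. Let $\zeta$ be uniform on $A$ and independent of $\xi$, and define
$$D=d(k-1)\ge4,\qquad v=\frac{|B(0,1)|}{|\Omega|},\qquad\theta=p\,k\,v^{k-1}\,\mathbb E|\zeta+\sigma\xi|^D.$$
In this section constants depend only on $\Omega,k,N,a$. Since $\mathbb E|\zeta+\sigma\xi|^2\ge cr^2+d\sigma^2$, we have
$$cp(r+\sigma)^D\le\theta\le Cp(r+\sigma)^D.\tag{9}$$
If $A=B(0,r)$ and $\sigma=0$, then $\theta=\int_0^pky^{k-1}dy=p^k$.

### 3.2 Analysis

Only some starts are now archived, so the energy argument of Theorem 1 does not apply. We show instead that the archive becomes symmetric, without needing to know whether it converges.

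For a finite signed measure $\lambda$ on $\Omega$, put
$$\Phi^\lambda(x)=\int|x-y|\,d\lambda(y),\qquad\langle\lambda,\lambda'\rangle=\iint\big(1+|x|+|y|-|x-y|\big)\,d\lambda(x)\,d\lambda'(y).$$
The kernel $|x|+|y|-|x-y|$ is positive semidefinite [18]. This also follows by applying (1) with $s=-1$ to $\lambda-\lambda(\Omega)\delta_0$. The associated norm $\|\lambda\|$ is $G$-invariant and satisfies $|\lambda(\Omega)|\le\|\lambda\|\le C|\lambda|(\Omega)$. Moreover, $\|\delta_x-\delta_{x'}\|^2=2|x-x'|$ and
$$\Phi^\lambda(x)-\Phi^\lambda(x')=(|x|-|x'|)\lambda(\Omega)-\langle\lambda,\delta_x-\delta_{x'}\rangle.$$
Therefore
$$|\Phi^\lambda(x)-\Phi^\lambda(x')|\le C\|\lambda\|\,|x-x'|^{1/2}\qquad(x,x'\in\Omega).\tag{10}$$

Let $\mathcal M$ be the class of measures $\eta$ with $0\le\eta\le km$ and $\eta(\Omega)\ge(3^{-d}a)^k$.

**Lemma 2** *The functions $\Phi^\eta$, $\eta\in\mathcal M$, are $C^2$. On $\Omega$ their Hessians are equicontinuous and have eigenvalues in $[c,C]$. Moreover, $m(|\Phi^\eta-t|\le\delta)\le C\delta$ for all $t$ and all $\delta\ge0$.*

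*Proof* The Hessian of $|x|$ is locally integrable because $d\ge2$. Together with continuity of translation in $L^1$, this gives smoothness, equicontinuity and the upper bound. The second derivative in a unit direction $e$ equals
$$\int\frac{\operatorname{dist}(y,x+\mathbb Re)^2}{|x-y|^3}\,d\eta(y).$$
A tube of sufficiently small fixed radius around any line carries at most half the mass of $\eta$. This gives the lower bound.

Use polar coordinates about the minimizer of $\Phi^\eta$ on $\Omega$. At radius $y$ within $\Omega$, the radial derivative is at least $cy\ge c'y^{d-1}$. So on each ray the integral of $y^{d-1}$ over $\{|\Phi^\eta-t|\le\delta\}$ is at most $2\delta/c'$. □

**Lemma 3** *Let $q\ge2$ be an integer. Let $Z_n,Z_n'\ge0$ be adapted, with $Z_1\le C$ and $\mathbb E(Z_n')^q\le Cn^q$. Suppose that for $n\ge1$,*
$$|Z_{n+1}-Z_n|\le C(1+Z_n)^{1/2},\qquad\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le\frac1n\Big(\frac{Z_n}{4q}+Z_n'\Big).$$
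*Then $\mathbb EZ_n^q\le C'n^q$, where $C'$ depends only on $C$ and $q$.*

*Proof* The binomial theorem gives
$$\mathbb E[Z_{n+1}^q\mid\mathcal F_n]\le Z_n^q+\frac{Z_n^q}{4n}+\frac qnZ_n^{q-1}Z_n'+C_1(1+Z_n)^{q-1}.$$
By Young's inequality, the last two terms sum to at most $n^{-1}\big(Z_n^q/4+C_2(Z_n')^q+C_2n^q\big)$. Thus $\mathbb EZ_{n+1}^q\le(1+\frac1{2n})\mathbb EZ_n^q+C_3n^{q-1}$, and the claim follows by induction. □

Fix a group, and let $\nu_n$ now be the counting measure of its archive divided by the size of the group. Let $\mathcal F_n$ be the history of all threads, and put
$$\Phi_n=\Phi^{\nu_n},\qquad F_n(x)=m\big(\Phi_n\le\Phi_n(x)\big).$$
The function $\Phi_n$ is nonconstant and real analytic on the connected complement of a finite set, so its level sets are null. Hence the conditional law $\beta_n$ of a selected point has $m$-density
$$b_n=kF_n^{k-1},$$
which is a nondecreasing function of $\Phi_n$. We set $b_n=0$ outside $\Omega$.

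**Lemma 4** *Under Assumption 2 there is $\sigma_0>0$ with the following property. For $\sigma\le\sigma_0$ and $n\ge1$ there are $G$-invariant, $\mathcal F_n$-measurable $\eta_n\in\mathcal M$ such that $\epsilon_n=\|\nu_n/n-\eta_n\|$ satisfies*
$$\mathbb E\,\epsilon_n^{2D}\le Cn^{-D}.\tag{11}$$
*Neither $C$ nor $\sigma_0$ depends on the size of the group.*

*Proof* Let $\Pi\beta$ be the restriction to $S$ of the convolution of $\beta$ with the law of $\sigma\xi$. The linear map $\Pi$ commutes with $G$. Put $\varphi(x)=\Pr(x+\sigma\xi\in S)$. For small $\sigma$,
$$\int\varphi\,dm=\int_S\Pr(y-\sigma\xi\in\Omega)\,dm(y)\ge3^{-d}a.$$
Since $\beta_n\in\mathcal P_k$, Jensen's inequality gives
$$\Pi\beta_n(\Omega)=\int_0^1\beta_n(\varphi>t)\,dt\ge\Big(\int\varphi\,dm\Big)^k.$$
Also $\Pi\beta_n\le km$. So $\bar\nu_n=\sum_{j<n}\Pi\beta_j$ satisfies $\bar\nu_n/n\in\mathcal M$.

Let $\nu_n^\circ$ be $\nu_n$ without the additional points. Then $\|\nu_n-\nu_n^\circ\|\le C$. The increment $\nu^\circ_{n+1}-\nu^\circ_n$ has norm at most $C$ and conditional mean $\Pi\beta_n$. Lemma 3 with $q=D$, $Z_n=\|\nu_n^\circ-\bar\nu_n\|^2$ and $Z_n'=Cn$ shows that
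$$e_n:=\|\nu_n-\bar\nu_n\|\quad\text{satisfies}\quad\mathbb E\,e_n^{2D}\le Cn^D.\tag{12}$$

Fix $R\in G$, acting on measures by push-forward, and define
$$\lambda_n=\nu_n-R\nu_n,\qquad W_n=\Phi^{\lambda_n}=\Phi_n-\Phi_n\circ R^{-1},\qquad\Delta_n=b_n-b_n\circ R^{-1}.$$
Since $b_n$ is a nondecreasing function of $\Phi_n$, we have $W_n\Delta_n\ge0$ on $\Omega$. Both $\lambda_n$ and $\Pi\beta_n-R\Pi\beta_n$ have mass zero, so
$$\langle\lambda_n,\Pi\beta_n-R\Pi\beta_n\rangle=-\int\mathbb E_\xi\big[\mathbf 1_S(x+\sigma\xi)\,W_n(x+\sigma\xi)\big]\,\Delta_n(x)\,dm(x).$$
Replacing $W_n(x+\sigma\xi)$ by $W_n(x)$ turns the right side into $-\int\varphi W_n\Delta_n\,dm\le0$. Bounding the error by (10), we obtain
$$\langle\lambda_n,\Pi\beta_n-R\Pi\beta_n\rangle\le C\sqrt\sigma\,\|\lambda_n\|\,\sup_\Omega|\Delta_n|.\tag{13}$$

As $W_n(0)=0$, (10) gives $|W_n|\le C\|\lambda_n\|$ on $\Omega$. Applying (10) to $\nu_n-\bar\nu_n$ and then Lemma 2 to $\bar\nu_n/n$, we get
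$$\begin{aligned}|\Delta_n(x)|&\le C\,m\big(|\Phi_n-\Phi_n(x)|\le|W_n(x)|\big)\\&\le C\,m\big(|\Phi^{\bar\nu_n}-\Phi^{\bar\nu_n}(x)|\le C(\|\lambda_n\|+e_n)\big)\le\frac{C(\|\lambda_n\|+e_n)}n.\end{aligned}\tag{14}$$

Now let $Z_n=\|\nu_n^\circ-R\nu_n^\circ\|^2$. The measure inside this norm is within $C$ of $\lambda_n$ and has bounded increments. So (13) and (14) give
$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le C+C\sqrt\sigma\,\frac{Z_n+e_n^2}n.$$
Choose $\sigma_0$ with $C\sqrt{\sigma_0}\le1/(4D)$. By (12), Lemma 3 applies with $Z_n'=C(n+e_n^2)$, and it yields $\mathbb E\|\lambda_n\|^{2D}\le Cn^D$.

Finally, set $\eta_n=(n|G|)^{-1}\sum_{R\in G}R\bar\nu_n$. Then $n\epsilon_n\le e_n+\max_R\|\nu_n-R\nu_n\|$, which proves (11). □

**Lemma 5** *In the setting of Lemma 4:*

*(a) $F_n(x)\le C(|x|+\epsilon_n^{2/3})^d$ for all $x\in\Omega$.*

*(b) For every $\delta>0$ there is $\delta'>0$ such that $\big|F_n(x)-v|x|^d\big|\le\delta u^d$ whenever $|x|\le u\le\delta'$ and $\epsilon_n\le\delta'u^{3/2}$.*

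*Proof* Let $\Psi_n=\Phi^{\eta_n}-\Phi^{\eta_n}(0)$. By $G$-invariance, its gradient at $0$ vanishes and its Hessian at $0$ is a multiple $\kappa_n$ of the identity. By Lemma 2, $\kappa_n\in[c,C]$ and $c|y|^2\le\Psi_n(y)\le C|y|^2$ on $\Omega$. Moreover, $\Psi_n(y)=\frac12\kappa_n|y|^2(1+o(1))$ as $y\to0$, with a deterministic error bound independent of $n$. By (10),
$$\big|n^{-1}(\Phi_n(y)-\Phi_n(0))-\Psi_n(y)\big|\le C\epsilon_n|y|^{1/2}.\tag{15}$$

If $\Phi_n(y)\le\Phi_n(x)$ and $|y|\ge|x|$, then (15) gives $c|y|^2\le C|x|^2+C\epsilon_n|y|^{1/2}$. Hence $|y|\le C(|x|+\epsilon_n^{2/3})$, which proves (a).

Under the conditions of (b), the set $\Omega\cap\{\Phi_n\le\Phi_n(x)\}$ therefore lies in $B(0,Cu)$, and this ball lies in $\Omega$ for small $\delta'$. On this ball,
$$\Big|\frac{2(\Phi_n(y)-\Phi_n(0))}{n\kappa_n}-|y|^2\Big|\le\delta''u^2,$$
where $\delta''\to0$ as $\delta'\to0$. So the set lies between the two sets $\{|y|^2\le|x|^2\pm2\delta''u^2\}$. Comparing volumes proves (b). □

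**Theorem 3** *Fix the cube $\Omega$ in dimension $d\ge2$, and fix $k\ge3$, $N$ and $a$. Consider any sequence of instances satisfying Assumption 2, with targets as in Sect. 3.1, along which $r\to0$, $\sigma\to0$ and $Mp\to0$. The set $S$ and the partition into groups may vary along the sequence. Then for every $t>0$,*
$$\Pr(M\theta\tau>t)\to e^{-t}.$$
*In particular, if $A=B(0,r)$ and $\sigma=0$, then $\Pr(Mp^k\tau>t)\to e^{-t}$.*

*Proof* Put $\ell=r+\sigma$ and $\chi=\zeta+\sigma\xi$, taken independent of the process. Given $\mathcal F_n$, thread $i$ starts in $A$ at iteration $n+1$ with probability
$$\pi_{n,i}=p\,\mathbb E_\chi\,b_n(\chi)\le kp,$$
where $b_n$ refers to its group. Let $n_0=\lceil\ell^{-7/2}\rceil$.

We first bound the contribution of the early iterations. By Lemma 5(a) and (11), $\mathbb E\pi_{n,i}\le Cp(\ell^D+n^{-D/3})$ for $n\ge1$. Since $D\ge4$, this and (9) give
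$$\sum_{n\le n_0}\mathbb E|\pi_{n,i}-\theta|\le Cp.\tag{16}$$

For $n>n_0$, consider
$$\Xi=\ell^{-D}\big|b_n(\chi)-kv^{k-1}|\chi|^D\big|\le C\big(|\chi|/\ell+\epsilon_n^{2/3}/\ell\big)^D,$$
where the inequality is Lemma 5(a). Every moment of $|\chi|/\ell$ is bounded, and by (11),
$$\mathbb E\big(\epsilon_n^{2/3}/\ell\big)^{3D}\le C(n\ell^3)^{-D}\le C\ell^{D/2}\to0.$$
So $\Xi$ is bounded in $L^3$. Fix $K\ge1$ and $\delta\in(0,1)$, and apply Lemma 5(b) with $u=K\ell$. It gives $\Xi\le C\delta K^D$ on $\{|\chi|\le K\ell\}$, outside an event whose probability tends to zero uniformly in $n>n_0$. Taking $K$ large and then $\delta$ small shows that $\Xi\to0$ in probability, and hence in $L^1$, uniformly in $n>n_0$ and $i$. By (9),
$$\sup_{n>n_0,\ i}\mathbb E|\pi_{n,i}/\theta-1|\to0.\tag{17}$$

Let $n_t=\lfloor t/(M\theta)\rfloor$ and note that $M\theta\to0$. By (16) and (17),
$$\mathbb E\Big|\sum_{n<n_t}\sum_{i\le M}\pi_{n,i}-n_tM\theta\Big|\le CMp+o(1)\,t\to0.$$

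We conclude by the usual compensator argument (cf. [19]). Put $\Theta_n=-\sum_{j<n}\sum_i\log(1-\pi_{j,i})$. Since $\pi_{j,i}\le kp\to0$, we have $\Theta_{n_t}\to t$ in probability, and the increments of $\Theta$ are eventually at most $2kMp\le1$. The threads are conditionally independent within an iteration, so $\mathbf 1\{\tau>n\}e^{\Theta_n}$ is a martingale of mean one.

Stop it at $\varsigma=\min(n_t,\inf\{n:\Theta_n>t+1\})$. Then $\Theta_\varsigma\le t+2$ and $\Pr(\varsigma<n_t)\to0$. Hence
$$1=\mathbb E\big[\mathbf 1\{\tau>\varsigma\}e^{\Theta_\varsigma}\big]=e^t\Pr(\tau>n_t)+o(1).\qquad\square$$

*Remark* For $\sigma=0$, every rule in which each thread selects one of its $k$ uniform trial points satisfies $\Pr(\tau>n)\le(1-p^k)^{Mn}$. So, on a central ball and under the conditions of Theorem 3, total distance is asymptotically as slow as a rule that knows the target and avoids it whenever possible. Uniform sampling needs about $1/(Mp)$ iterations. The condition $Mp\to0$ excludes only those $M$ for which uniform sampling already succeeds in one iteration with nonvanishing probability.

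## 4 Numerical illustration

The Ackley and Rastrigin problems used in [1] have $G$-invariant objectives on cubes, with the optimum at the origin. The following bound applies to a target of fixed size.

**Corollary 2** *Let Assumption 2 hold, with $k\ge3$ and $\sigma=0$. Let $A=[-r,r]^d\subset\Omega$ and $p=m(A)$. With probability one, the upper limiting fraction of each thread's starts that lie in $A$ is at most $(d^dp/d!)^k$.*

*Proof* Let $\mathbf 1=(1,\dots,1)$, and let $\Psi_n$ be as in the proof of Lemma 5. By convexity and invariance, $\max_A\Psi_n=\Psi_n(r\mathbf 1)$. Averaging $(|y_1|,\dots,|y_d|)$ over permutations gives $\Psi_n(y)\ge\Psi_n(\|y\|_1\mathbf 1/d)$. Also $\Psi_n$ increases strictly along rays from $0$. Hence $\Psi_n(y)\le\max_A\Psi_n$ implies $\|y\|_1\le dr$, and these points have $m$-measure at most $d^dp/d!$.

A point of $A$ can be selected only if all $k$ trial points lie in $\{\Phi_n\le\max_A\Phi_n\}$. By (15) and Lemma 2,
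$$\beta_n(A)\le(d^dp/d!+C\epsilon_n)^k.$$
By (11), $\epsilon_n\to0$ almost surely. The strong law for bounded martingale differences completes the proof. □

Table 1 evaluates the bounds for $d=3$, $k=20$, $\sigma=0$ and the unit cell $[-\frac12,\frac12]^3$ around the optimum. The last row uses inverse-square repulsion ($s=2$), for which $c_*=8/(3\sqrt3\,\pi^2)\approx0.156$. The entries are evaluations of the proved bounds and involve no simulation.

**Table 1** Long-run fraction of starts in the central unit cell

| Selection rule | Ackley, $[-32.768,32.768]^3$ | Rastrigin, $[-5.12,5.12]^3$ |
|---|---|---|
| Uniform sampling | $\approx3.6\times10^{-6}$ | $\approx9.3\times10^{-4}$ |
| Total distance (Assumption 2) | $\le10^{-95}$ | $\le10^{-47}$ |
| Inverse square (Assumption 1) | $\ge5.5\times10^{-7}$ | $\ge1.4\times10^{-4}$ |

These figures do not contradict the experiments of [1]. Those runs are short, and they also use accepted threads and the continuation of promising searches, neither of which is modeled here.

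## 5 Conclusions

We have studied where repulsive selection among $k$ uniform trial points sends a search. When every start is archived and $-2<s<d$, the starts follow the minimizer of a Riesz energy under Border's constraints. This distribution has a blind spot exactly when $s\le d-2$. Total distance lies in that range in every dimension $d\ge2$.

For permanently rejected threads on a cube with a symmetric failing set of positive volume and $k\ge3$, the blind spot is at the center. A small central ball then takes about $1/(Mp^k)$ iterations to reach with unperturbed starts, provided $Mp\to0$. Each extra trial point costs a further factor $1/p$, and pooling the archives does not change the limit law. Asymmetric failing sets, Gaussian perturbations of fixed variance and exponents $s\ge d$ are not covered by these limit laws.

## References

1. Sun, Y., Garcia, A.: Interactive model-based search with reactive resource allocation. J. Glob. Optim. **67**, 135–149 (2017)
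2. Wang, Y., Garcia, A.: Interactive model-based search for global optimization. J. Glob. Optim. **61**(3), 479–495 (2015)
3. Mitchell, D.P.: Spectrally optimal sampling for distribution ray tracing. Comput. Graph. **25**(4), 157–164 (1991)
4. Chen, T.Y., Leung, H., Mak, I.K.: Adaptive random testing. In: ASIAN 2004, LNCS 3321, pp. 320–329. Springer, Berlin (2004)
5. Huang, R., Sun, W., Xu, Y., Chen, H., Towey, D., Xia, X.: A survey on adaptive random testing. IEEE Trans. Softw. Eng. **47**(10), 2052–2083 (2021)
6. Maillard, P., Paquette, E.: Choices and intervals. Israel J. Math. **212**, 337–384 (2016)
7. Junge, M.: Choices, intervals and equidistribution. Electron. J. Probab. **20** (2015)
8. López García, A., Saff, E.B.: Asymptotics of greedy energy points. Math. Comp. **79**, 2287–2316 (2010)
9. Bilyk, D., Kryvonos, L., Matzke, R.W., Saff, E.: Energy, polarization, and separation of greedy sequences for Riesz and Green kernels. arXiv:2604.14326 (2026)
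10. Border, K.C.: Implementation of reduced form auctions: a geometric approach. Econometrica **59**(4), 1175–1187 (1991)
11. Stolyar, A.L.: On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. Oper. Res. **53**(1), 12–25 (2005)
12. Serfaty, S.: Mean field limit for Coulomb-type flows. Duke Math. J. **169**(15), 2887–2935 (2020)
13. Burton, G.R., McLeod, J.B.: Maximisation and minimisation on classes of rearrangements. Proc. R. Soc. Edinb. Sect. A **119**, 287–300 (1991)
14. Fernández Bonder, J., Cheng, Z., Mikayelyan, H.: Optimal rearrangement problem and normalized obstacle problem in the fractional setting. arXiv:1905.05415 (2019)
15. Coroian, D., Dragnev, P., Legg, A., Orive, R.: On constrained Riesz minimum energy problems. arXiv:2608.11987 (2026)
16. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
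17. Landkof, N.S.: Foundations of Modern Potential Theory. Springer, Berlin (1972)
18. Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Am. Math. Soc. **44**, 522–536 (1938)
19. Freedman, D.: The Poisson approximation for dependent events. Ann. Probab. **2**(2), 256–269 (1974)
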